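\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\sat}{\operatorname{sat}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{conditionT}{Condition T}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short proof of a corrected reach-and-avoid theorem\\
for the Lanza--Braun dynamic controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid controller of Lanza and Braun steers the output of a nonlinear system past spherical obstacles. Their main theorem asserts forward completeness, obstacle avoidance from safe initial states, and convergence of solutions with bounded plant state. The statement needs three corrections. A union in the jump set has to be an intersection. The controlled plant has to be forward complete for time-varying references. For convergence, the tangential terms of the controller need a condition, which can be met for every admissible arrangement of obstacles. Counterexamples show that none of the corrections can be omitted. We give a short, self-contained proof of the corrected theorem. One Lyapunov function shows that the reference path has finite length, however it is slowed down, and one scalar differential inequality then gives convergence.
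\end{abstract}

\section{Introduction}

In a reach-and-avoid problem, the output of a control system has to approach a target without touching given obstacles. Bounded obstacles change the topology of the free space, and continuous designs such as navigation functions therefore leave out a null set of initial conditions, cf.~\citet{RK92}. For fully actuated dynamics, this exceptional set can be removed by a logic variable with hysteresis, see e.g.\ \citet{SMTT06} and \citet{BBD19,BBD22}.

Explicit reference governors handle more general dynamics, cf.~\citet{GN16} and \citet{NG18}. The plant is stabilized at a reference, and the reference slows down when a Lyapunov function approaches a safe level. \citet{BHM24} use such sublevel sets to follow a path that is known in advance. \citet{NGN26} analyze a related governor with a composite Lyapunov function and LaSalle's principle. They assume quadratic bounds and, for convergence to the target, a convex set of admissible references.

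\citet{LB24} join the two lines of work by generating the reference with hybrid virtual dynamics. We cite the arXiv version of their paper as [LB], and all comments and theorem numbers refer to that version. Its main result is [LB, Thm.~4.1], and the proof given there is the only one we know. It first treats the virtual dynamics through five lemmas and two theorems, passing from one obstacle to several and then to the switching logic. It then rescales time and derives a contradiction from an input-to-state stability (ISS) estimate.

The proof in the present paper has two steps. First, one Lyapunov function covers all obstacles, both modes and every nonnegative continuous gain, and shows that the reference $\zeta$ has finite length. Second, along a bounded solution the Lyapunov function $W$ of the plant satisfies $\dot W\le-\alpha_3(W)+L\|\dot\zeta\|$. Hence $W\to0$, the gain has a positive limit, and the reference cannot stop short of the target. We need no ISS theory, no invariance principle and no count of the visits to an obstacle.

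As printed, [LB, Thm.~4.1] is false. We prove all of its conclusions after the following corrections.
\begin{enumerate}[(C1)]
\item The logic variable is reset when the reference has left the switching cones of \emph{all} obstacles, rather than the cone of \emph{some} obstacle.
\item The controlled plant is forward complete for bounded Lipschitz references, and not only for constant ones. This is unnecessary if the sets of induced equilibria are bounded.
\item For the convergence statement only, the tangential terms satisfy Condition~T in Section~\ref{sec:law}. This condition is weaker than what the proof of [LB, Thm.~3.2] uses tacitly.
\end{enumerate}
Correction (C3) gives up nothing that the original route could provide, since our second step applies to every choice of parameters for which the conclusion of [LB, Thm.~3.2] is true (Remark~\ref{rem:noloss}).

Several ingredients are borrowed. The safety argument is the standard one for reference governors, as in \citet{GN16} and [LB]. Measuring progress at the point where a detour ends goes back to the bug algorithms of \citet{LS87}, and mode-dependent Lyapunov functions for obstacle avoidance appear in \citet{SMTT06}. Making a weak Lyapunov function strict with a small auxiliary term is Matrosov's method, see \citet{MM09}. That integrable inputs preserve convergence is familiar from \citet{S98}. Our contribution is the Lyapunov function~\eqref{eq:U}, the resulting short proof, and the counterexamples.

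Section~\ref{sec:problem} describes the plant and the obstacles. Section~\ref{sec:virtual} bounds the length of the virtual path, and Section~\ref{sec:main} states and proves the main theorem. The counterexamples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\medskip\noindent
\textbf{Notation.} The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|x\|_B$ is the distance from $x$ to a set $B$. Open and closed balls are $B_r(q)$ and $\overline B_r(q)$. We set $\sat(s):=\max\{0,\min\{s,1\}\}$ and $\pi(y):=I-yy^\top/\|y\|^2$ for $y\ne0$. Hybrid solutions are understood as in \citet{GST12}. They flow in the flow set, jump from the jump set, and may do either where the two overlap. A solution is maximal if it has no proper extension. Components that do not change at jumps are written as functions of $t$ alone.

\section{Problem formulation}\label{sec:problem}

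The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad z=h(x),
\end{equation}
where $f:\R^n\times\R^m\to\R^n$ and $h:\R^n\to\R^p$ are Lipschitz continuous. We take $p\ge2$, since the controller needs directions tangent to the obstacles. The next two assumptions are those of [LB].

\begin{assumption}[Induced equilibria]\label{as:eq}
The sets $G(z_e):=\{(x_e,u_e)\mid f(x_e,u_e)=0,\ h(x_e)=z_e\}$ are nonempty and depend Lipschitz continuously on $z_e\in\R^p$. \hfill$\circ$
\end{assumption}

The projection of $G(z_e)$ to $\R^n$ is denoted by $G_x(z_e)$.

\begin{assumption}[Obstacles]\label{as:obs}
The obstacles are balls $\overline B_{r_i}(q_i)\subset\R^p$, $i=1,\dots,N$. There are safety radii $\Delta_i>r_i$ and $c>0$ such that the balls $\overline B_{\Delta_i}(q_i)$ are disjoint from each other and from $B_c(0)$. \hfill$\circ$
\end{assumption}

The reference $\zeta$ and its logic variable $\rho$ take values in
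\[
\X:=\Omega\times\{0,1\},\qquad \Omega:=\R^p\setminus\textstyle\bigcup_i B_{\Delta_i}(q_i).
\]

\begin{problem}\label{prob}
For~\eqref{eq:plant} with the controller of [LB], show that maximal solutions exist for all $t\ge0$, that $z$ avoids the obstacles if the initial state is safe, and that $(z,\zeta,\rho)\to0$ if $x$ is bounded.
\end{problem}

\section{Analysis of the virtual dynamics}\label{sec:virtual}

We recall the control law, estimate its nominal mode $\rho=0$, and then construct a Lyapunov function for both modes.

\subsection{The hybrid control law}\label{sec:law}

For $\xi\in\R^p$ write $y_i:=\xi-q_i$. Fix activation radii with
\begin{equation}\label{eq:lambda}
\Delta_i<\lambda_i<\|q_i-q_k\|-\Delta_k\qquad\text{for all }k\ne i.
\end{equation}
The stabilizing term and the weights are
\begin{gather*}
\nu_s(\xi):=-\min\{1,(\|\xi\|/c)^{2/3}\}\,\frac{\xi}{\|\xi\|},\qquad \nu_s(0):=0,\\
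\sigma^i:=\sat(\langle\xi,y_i\rangle+1),\quad
\alpha_s^i:=\sat\Big(\frac{\|y_i\|-\Delta_i\sigma^i}{\lambda_i-\Delta_i}\Big),\quad
\alpha_a^i:=\sigma^i(1-\alpha_s^i),\quad
a:=\prod_i\alpha_s^i.
\end{gather*}
Let $\bar q_i\in\R^p$ be constant or depend continuously on $\xi\neq q_i$, and set $w_i:=\pi(y_i)\bar q_i$. The control law is
\begin{equation}\label{eq:mu}
\bar\mu(\xi,0):=a\nu_s+\sum_i\alpha_a^i\,\pi(y_i)\nu_s,\qquad
\bar\mu(\xi,1):=a\nu_s+\sum_i\alpha_a^i\,w_i.
\end{equation}
It is continuous away from the centers $q_i$. Two facts can be read off from the weights.
\begin{enumerate}[(F1)]
\item If $\|y_k\|\ge\lambda_k$, then $\alpha_s^k=1$ and $\alpha_a^k=0$. By~\eqref{eq:lambda}, this applies on $\overline B_{\Delta_i}(q_i)$ to every $k\ne i$.
\item If $\|y_i\|\le\Delta_i$ and $\langle\xi,y_i\rangle\ge0$, then $a=0$ and $\alpha_a^i=1$. Every zero of $a$ in $\Omega$ is of this form for some $i$.
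\end{enumerate}

For the switching logic, fix $0<\theta_1^i<\theta_0^i<\pi/4$ and $\varepsilon>0$. With the truncated cones
\[
\Phi_i(\theta,R):=\{\xi\in\overline B_R(q_i)\mid\langle y_i,q_i\rangle\ge\|y_i\|\|q_i\|\cos\theta\},
\]
define
\[
M_1^i:=\Omega\cap\Phi_i(\theta_1^i,\lambda_i),\quad
K_i:=\Omega\cap\Phi_i(\theta_0^i,\lambda_i+\varepsilon),\quad
M_0^i:=\Omega\cap\overline{\R^p\setminus\Phi_i(\theta_0^i,\lambda_i+\varepsilon)}.
\]
Let $M_1:=\bigcup_iM_1^i$, $K:=\bigcup_iK_i$ and $M_0:=\bigcap_iM_0^i$. The jump set and the flow set are
\begin{equation}\label{eq:CD}
\cD:=(M_1\times\{0\})\cup(M_0\times\{1\}),\qquad \cC:=\overline{\X\setminus\cD}.
\end{equation}
The intersection in $M_0$ is correction (C1). It makes the compact set $M_1$ disjoint from the closed set $M_0$, a property on which the proof in [LB] also relies.

Flow with $\rho=1$ is confined to the compact set $K$. On $K_i$ we have $\|\xi\|>\|q_i\|\ge c$, so $0\notin K$ and $\nu_s=-\xi/\|\xi\|$ on $K$. Consequently, there is a constant $b$ with
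\begin{equation}\label{eq:speed}
\|\bar\mu(\xi,\rho)\|\le b\,\|\nu_s(\xi)\|\le b\qquad\text{on }\cC.
\end{equation}

For a continuous gain $g(t)\ge0$, the virtual dynamics are
\begin{equation}\label{eq:virtual}
(\dot\zeta,\dot\rho)=(g(t)\bar\mu(\zeta,\rho),0)\ \text{ on }\cC,\qquad
(\zeta^+,\rho^+)=(\zeta,1-\rho)\ \text{ on }\cD.
\end{equation}
Correction (C3) is the following condition, in which $S_i:=K_i\cap\partial B_{\Delta_i}(q_i)$. It asks that $w_i$ sweeps across the spherical cap $S_i$, and that the other obstacles do not overpower the stabilizing term in $K_i$.

\begin{conditionT}[Tangential terms]
For every $i$,
\begin{enumerate}[(T1)]
\item there is $e_i\in\R^p$ with $\langle e_i,w_i\rangle>0$ on $S_i$, and
\item $\big\|\sum_{k\ne i}\alpha_a^kw_k\big\|<a\cos\theta_0^i$ on $K_i\setminus S_i$. \hfill$\circ$
\end{enumerate}
\end{conditionT}

\begin{remark}\label{rem:T}
In [LB], $\bar q_i$ is nonzero and orthogonal to $\xi-q_i$. The proof of [LB, Thm.~3.2] treats it as a fixed direction and lets only obstacle $i$ act during a detour. These two premises imply Condition~T. Indeed, the vectors $y_i$ at any two points of $K_i$ enclose an acute angle. A constant $\bar q_i\ne0$ that is orthogonal to one of them is thus parallel to none, and (T1) holds with $e_i=\bar q_i$. If $\alpha_a^k=0$ on $K_i$ for all $k\ne i$, then (T2) follows from (F2). For $p=2$, (T1) also holds for every continuous nonzero $\bar q_i(\xi)\perp y_i$, with $e_i$ a rotation of $q_i$ by a right angle.

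Condition~T can be met for all obstacles in Assumption~\ref{as:obs}, all radii~\eqref{eq:lambda} and all angles, even if the sets $K_i$ overlap. Choose $\varepsilon$ so small that the radii $\lambda_i+\varepsilon$ still satisfy~\eqref{eq:lambda}. Then $a>0$ on $K_i\setminus S_i$ by (F2). The left side of (T2) vanishes outside the compact subset $K_i\cap\bigcup_{k\ne i}\overline B_{\lambda_k}(q_k)$ of $K_i\setminus S_i$. Hence all sufficiently short constant nonzero vectors $\bar q_k\perp q_k$ satisfy (T1) and (T2). \hfill$\diamond$
\end{remark}

\subsection{Descent in the nominal mode}

\begin{lemma}\label{lem:nominal}
Under Assumption~\ref{as:obs} there is $\kappa_0>0$ such that, during every flow of~\eqref{eq:virtual} with $\rho=0$,
\[
\ddt\|\zeta\|\le-\kappa_0\,g\,\|\nu_s(\zeta)\|\qquad\text{for almost all }t.
\]
\end{lemma}

\begin{proof}
For $\xi\in\Omega\setminus\{0\}$, \eqref{eq:mu} gives
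\[
\Big\langle\frac{\xi}{\|\xi\|},\bar\mu(\xi,0)\Big\rangle=-\omega(\xi)\|\nu_s(\xi)\|,\qquad
\omega:=a+\sum_i\alpha_a^i\frac{\|\pi(y_i)\xi\|^2}{\|\xi\|^2}\ge a.
\]
If $\omega(\xi)=0$, then (F2) provides $i$ with $\|y_i\|=\Delta_i$ and $\xi=\tau y_i$, $\tau\ge0$. Since $q_i=(\tau-1)y_i$ and $\|q_i\|>\Delta_i$, this forces $\tau>2$, so $y_i=\Delta_iq_i/\|q_i\|$. All points of $\Omega$ near such a $\xi$ belong to $M_1^i$, and thus $(\xi,0)\notin\cC$.

The continuous function $\omega$ is therefore positive on $\{\xi\ne0\mid(\xi,0)\in\cC\}$. Its infimum $\kappa_0$ over this set is positive, because $a(0)>0$ and $a=1$ outside a bounded set. At times with $\zeta=0$, the derivative of $\|\zeta\|$ is zero whenever it exists.
\end{proof}

\subsection{A Lyapunov function for both modes}

The norm $\|\zeta\|$ may grow while $\rho=1$. We therefore replace it by the norm that $\zeta$ would have if it were rotated about $q_i$ to the side of $K_i$, where the detour ends. This quantity depends only on $\|\zeta-q_i\|$, which does not grow.

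\begin{theorem}\label{thm:length}
Under Assumption~\ref{as:obs} and Condition~T there is $C>0$ such that, for every continuous gain $g\ge0$, every solution of~\eqref{eq:virtual} satisfies
\begin{equation}\label{eq:length}
\int g(t)\|\nu_s(\zeta(t))\|\,\mathrm{d}t\le C(1+\|\zeta(0)\|),
\end{equation}
where the integral extends over the time interval of the solution. In particular, by~\eqref{eq:speed}, $\zeta$ has finite length.
\end{theorem}

\begin{proof}
The caps $S_i$ are compact and disjoint, so there is a smooth, compactly supported function $E$ with $\nabla E=e_i$ on $S_i$ for all $i$. Set
\[
\gamma_i(s):=\cos\theta_0^i+\frac{\max\{0,s-\lambda_i\}^2}{\varepsilon^2},\qquad
\psi_i(\xi):=\sqrt{\|q_i\|^2+\|y_i\|^2+2\|q_i\|\|y_i\|\gamma_i(\|y_i\|)},
\]
and, for $\eta>0$ to be chosen,
\begin{equation}\label{eq:U}
U(\xi,0):=\|\xi\|-\eta E(\xi),\qquad
U(\xi,1):=\min\{\|\xi\|,\psi_1(\xi),\dots,\psi_N(\xi)\}-\eta E(\xi).
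\end{equation}
Away from $q_i$, the function $\psi_i$ is continuously differentiable and $\nabla\psi_i$ is a positive multiple of $y_i$. Compare $\psi_i^2$ with $\|\xi\|^2=\|q_i\|^2+\|y_i\|^2+2\langle y_i,q_i\rangle$. Since $\gamma_i(s)>1$ for $s\ge\lambda_i+\varepsilon$, we find
\begin{equation}\label{eq:compare}
\psi_i(\xi)\le\|\xi\|\ \text{ on }\Phi_i(\theta_0^i,\lambda_i),\qquad
\psi_i(\xi)>\|\xi\|\ \text{ outside }\Phi_i(\theta_0^i,\lambda_i+\varepsilon).
\end{equation}

\emph{Jumps.} We always have $U(\xi,1)\le U(\xi,0)$. By~\eqref{eq:compare} and continuity, equality holds on $M_0$. Hence no jump increases $U$.

\emph{Flow with $\rho=0$.} For small $\eta$, Lemma~\ref{lem:nominal} and~\eqref{eq:speed} give $\dot U\le-\frac12\kappa_0g\|\nu_s(\zeta)\|$ almost everywhere.

\emph{Flow with $\rho=1$.} On $K_i$ we have
\[
\langle y_i,\xi\rangle=\|y_i\|^2+\langle y_i,q_i\rangle
\ge\|y_i\|(\|y_i\|+\|q_i\|)\cos\theta_0^i\ge\|y_i\|\|\xi\|\cos\theta_0^i.
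\]
As $w_i\perp y_i$, (T2) yields
\[
\Big\langle\frac{y_i}{\|y_i\|},\bar\mu(\xi,1)\Big\rangle
\le-a\cos\theta_0^i+\Big\|\sum_{k\ne i}\alpha_a^kw_k\Big\|<0\qquad\text{on }K_i\setminus S_i.
\]
On $S_i$, (F1) and (F2) give $\bar\mu=w_i$, so that $\langle\nabla\psi_i,\bar\mu\rangle=0$ and, by (T1), $\langle\nabla E,\bar\mu\rangle>0$. Thus $\langle\nabla\psi_i,\bar\mu\rangle$ is nonpositive on $K_i$, and it is negative on the compact subset where $\langle\nabla E,\bar\mu\rangle\le0$. For all small $\eta$ it follows that
\begin{equation}\label{eq:dec1}
\langle\nabla\psi_i-\eta\nabla E,\bar\mu(\xi,1)\rangle<0\qquad\text{on }K_i.
\end{equation}
On the compact set $K_i\setminus B_{\lambda_i}(q_i)$ we have $\alpha_a^i=0$, so (T2) gives $\langle\xi,\bar\mu(\xi,1)\rangle<0$. For all small $\eta$, therefore,
\begin{equation}\label{eq:dec2}
\langle\xi/\|\xi\|-\eta\nabla E,\bar\mu(\xi,1)\rangle<0\qquad\text{on }K_i\setminus B_{\lambda_i}(q_i).
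\end{equation}

Fix $\eta$ small enough for all these estimates. Along the flow, $U$ is a minimum of finitely many continuously differentiable functions of $t$. It is thus locally Lipschitz, and almost everywhere its derivative is that of any function attaining the minimum. If some $\psi_i$ attains the minimum in~\eqref{eq:U}, then $\zeta\in K_i$ by~\eqref{eq:compare}, and~\eqref{eq:dec1} applies. Otherwise, choose $i$ with $\zeta\in K_i$. Then $\zeta\notin B_{\lambda_i}(q_i)$ by~\eqref{eq:compare}, and~\eqref{eq:dec2} applies.

By compactness, and since $\|\nu_s\|=1$ on $K$, there is $\kappa>0$ such that $\dot U\le-\kappa g\|\nu_s(\zeta)\|$ almost everywhere in both modes. Summing over flows and jumps bounds the integral in~\eqref{eq:length} by $(\|\zeta(0)\|+2\eta\max|E|)/\kappa$.
\end{proof}

\section{Analysis of the Lyapunov based feedback law}\label{sec:main}

We now connect the virtual dynamics to the plant. The last sentence of the following assumption is correction (C2), and the rest is [LB, As.~3].

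\begin{assumption}[Stabilizing feedback]\label{as:lyap}
The maps $(x,z_e)\mapsto V_{z_e}(x)\in\R_{\ge0}$ and $(x,z_e)\mapsto u_{z_e}(x)\in\R^m$ are locally Lipschitz, and $V$ is continuously differentiable in $x$. There are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, on $\R^n\times\R^p$,
\begin{gather}
\alpha_1(\|x\|_{G_x(z_e)})\le V_{z_e}(x)\le\alpha_2(\|x\|_{G_x(z_e)}),\label{eq:V1}\\
\langle\nabla V_{z_e}(x),f(x,u_{z_e}(x))\rangle\le-\alpha_3(V_{z_e}(x)).\label{eq:V2}
\end{gather}
The system $\dot x=f(x,u_{z_e(t)}(x))$ is forward complete for every bounded Lipschitz function $z_e:\R_{\ge0}\to\R^p$. \hfill$\circ$
\end{assumption}

Let $d:\R^p\to\R$ be continuous and satisfy, for some $\tilde\varepsilon>0$,\footnote{The positivity requirement is misprinted in the statement of [LB, Thm.~4.1]. We take the form used in its proof.}
\begin{equation}\label{eq:d}
d>0\ \text{ on }\Omega,\qquad
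d(z_e)\le V_{z_e}(x)-\tilde\varepsilon\ \text{ whenever }h(x)\in\textstyle\bigcup_i\overline B_{r_i}(q_i).
\end{equation}
For $\ell>0$, the closed loop on $\R^n\times\X$ consists of~\eqref{eq:virtual} and
\begin{equation}\label{eq:loop}
\dot x=f(x,u_\zeta(x)),\qquad x^+=x,\qquad g=\ell\max\{0,d(\zeta)-V_\zeta(x)\}.
\end{equation}
The next result solves Problem~\ref{prob}. It is the corrected form of [LB, Thm.~4.1], with the additional conclusion that the reference arrives in finite time.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:eq}--\ref{as:lyap} and~\eqref{eq:d} hold, and let $\ell>0$. The closed loop~\eqref{eq:virtual}, \eqref{eq:loop} with the sets~\eqref{eq:CD} has the following properties for every initial condition $(x_0,\zeta_0,\rho_0)\in\R^n\times\X$.
\begin{enumerate}[(i)]
\item Solutions exist, and every maximal solution is defined for all $t\ge0$.
\item If $V_{\zeta_0}(x_0)\le d(\zeta_0)$, then every solution satisfies $V_\zeta(x)\le d(\zeta)$ and $h(x)\notin\bigcup_i\overline B_{r_i}(q_i)$ on its whole domain.
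\item If Condition~T holds, then every maximal solution with bounded $x$ satisfies $h(x(t))\to0$ as $t\to\infty$, and $(\zeta,\rho)=(0,0)$ for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Along a solution, write $W(t):=V_{\zeta(t)}(x(t))$. Both $W$ and the gain $g$ are continuous in $t$.

\smallskip\noindent
\underline{(i)} From every state a jump or a flow is possible. Indeed, if $(\zeta_0,\rho_0)\notin\cD$, then Peano's theorem gives a local solution of the differential equations. For $0<\|y_i\|\le\Delta_i$, (F1) and (F2) imply $\langle y_i,\bar\mu\rangle=a\langle y_i,\nu_s\rangle\ge0$, so $\zeta$ cannot enter $B_{\Delta_i}(q_i)$. As $\cD$ is closed, $(\zeta,\rho)$ stays in $\X\setminus\cD\subset\cC$ for a short time.

By Lemma~\ref{lem:nominal}, $\|\zeta\|$ can grow only in $K$, so $\zeta$ is bounded. Since $\|\dot\zeta\|\le b\ell d(\zeta)$, it is also Lipschitz in $t$. Jumps occur alternately in $M_1$ and $M_0$, which are a positive distance apart. A maximal solution with $T:=\sup t<\infty$ would therefore have finitely many jumps. Its component $\zeta$ would have a limit at $T$, and so would $x$, by forward completeness for the reference $\zeta$ continued as a constant. As $\cC$ is closed, the solution would extend to $T$, and then by a further jump or flow. This contradicts maximality.

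\smallskip\noindent
\underline{(ii)} On any interval where $W>d(\zeta)$, the gain vanishes, $\zeta$ is constant, and $W$ is nonincreasing by~\eqref{eq:V2}. By continuity,
\begin{equation}\label{eq:margin}
W(t)-d(\zeta(t))\le\max\{0,W(0)-d(\zeta_0)\}\qquad\text{for all }t.
\end{equation}
This is the first claim, and the second follows from~\eqref{eq:d}.

\smallskip\noindent
\underline{(iii)} By Theorem~\ref{thm:length}, $g\|\nu_s(\zeta)\|$ is integrable. By~\eqref{eq:speed}, so is $\|\dot\zeta\|$, and $\zeta$ has a limit $\zeta^\sharp\in\Omega$. Let $L$ be a Lipschitz constant of $V$ on a compact set containing all pairs $(x(t),\zeta(t'))$. Then $W$ is locally Lipschitz, and
\[
W(t')\le V_{\zeta(t)}(x(t'))+L\|\zeta(t')-\zeta(t)\|.
\]
Subtracting $W(t)$, dividing by $t'-t$ and letting $t'\downarrow t$, we obtain from~\eqref{eq:V2} that
\[
\dot W\le-\alpha_3(W)+L\|\dot\zeta\|\qquad\text{for almost all }t.
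\]
The nonnegative function $W(t)+L\int_t^\infty\|\dot\zeta\|$ thus decreases at rate at least $\alpha_3(W)$. Hence $W$ converges and $\alpha_3(W)$ is integrable, which gives $W\to0$. Therefore $g\to\ell d(\zeta^\sharp)>0$. Integrability of $g\|\nu_s(\zeta)\|$ now forces $\nu_s(\zeta^\sharp)=0$, that is, $\zeta^\sharp=0$.

Since $h=\zeta$ on $G_x(\zeta)$, \eqref{eq:V1} and a Lipschitz constant $L_h$ of $h$ give
\[
\|h(x)\|\le\|\zeta\|+L_h\alpha_1^{-1}(W)\to0.
\]
For large $t$ we have $\zeta\in B_c(0)\setminus K$, and thus $\rho=0$. Lemma~\ref{lem:nominal} then yields $\ddt\|\zeta\|^{1/3}\le-\frac13\kappa_0c^{-2/3}g$ as long as $\zeta\ne0$. Hence $\zeta$ reaches the origin in finite time, and it stays there by the same lemma.
\end{proof}

\begin{remark}\label{rem:complete}
Forward completeness was used only to obtain a limit of $x$ at $T$. This limit exists anyway if $x$ is bounded, because $\dot x$ is then bounded. If the sets $G_x(z_e)$ are bounded, then $x$ is bounded along every solution, by~\eqref{eq:margin}, \eqref{eq:V1}, Assumption~\ref{as:eq} and the boundedness of $\zeta$. In this case the theorem needs neither (C2) nor the boundedness hypothesis in (iii). \hfill$\diamond$
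\end{remark}

\begin{remark}\label{rem:noloss}
With $g\equiv1$ and the plant deleted, the proof shows that under Condition~T every maximal solution of~\eqref{eq:virtual} stays in $\X$ and equals $(0,0)$ after a finite time. This is the conclusion of [LB, Thm.~3.2].

Conversely, that conclusion can replace Condition~T in (iii). Let $s(t):=\int_0^tg$. By~\eqref{eq:speed}, $\xi(s(t),j):=\zeta(t,j)$ is well defined and Lipschitz in $s$. By substitution, it solves~\eqref{eq:virtual} with unit gain and with the same sequence of modes. It is part of a maximal solution, which vanishes from some time $T$ on. Thus $\int g\|\nu_s(\zeta)\|\,\mathrm{d}t=\int\|\nu_s(\xi)\|\,\mathrm{d}s\le T$, and finiteness of this integral is all that the proof of (iii) takes from Condition~T. \hfill$\diamond$
\end{remark}

\section{Illustrations of the corrections}\label{sec:examples}

The following examples show that Theorem~\ref{thm:main} fails if any one of (C1), (C2), (T1) and (T2) is omitted. They are not part of its proof. The angles, $\varepsilon$ and $\ell$ are arbitrary. We take $c=\Delta_i=1$, $r_i=\frac12$, $\lambda_i=7$ and, unless stated otherwise,
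\[
\dot x=u,\quad z=x,\quad u_{z_e}(x)=z_e-z,\quad V_{z_e}(x)=\|z-z_e\|^2,\quad
d(z_e)=\|z_e\|^2_{\bigcup_i\overline B_{r_i}(q_i)}-\tfrac18.
\]
These data satisfy Assumptions~\ref{as:eq} and~\ref{as:lyap} and~\eqref{eq:d}.

\begin{example}[Omitting (T2) or (C1)]\label{ex:two}
Let $p=2$, $q_1=(10,0)$ and $q_2=(17,-4)$. Then~\eqref{eq:lambda} holds because $\sqrt{65}>8$. Let $\bar q_i$ be the clockwise rotation of $y_i/\|y_i\|$ by a right angle, so that (T1) holds. At $\xi^*=(17,0)\in M_1^1$ we have
\[
\alpha_a^1=0,\qquad a=\alpha_a^2=\tfrac12,\qquad \nu_s=(-1,0),\qquad w_2=(1,0).
\]
Hence $\bar\mu(\xi^*,1)=0$, and $(x,\zeta,\rho)\equiv(\xi^*,\xi^*,1)$ is a bounded solution that violates the conclusion of (iii).

The point $\xi^*$ also lies in $M_0^2$, since $\langle y_2,q_2\rangle<0$. With $\bigcup_iM_0^i$ in place of $M_0$, as printed in [LB], there is a solution that jumps forever at $t=0$ and violates (i). \hfill$\diamond$
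\end{example}

\begin{example}[Omitting (T1)]
Let $p=4$, $N=1$ and $q_1=(10,0,0,0)$, so that (T2) holds. The Hopf vector field on the sphere $\partial B_1(q_1)$ has no zeros, and its orbits are circles. Transport it by a diffeomorphism of the sphere that shrinks one orbit into the cap $M_1^1\cap S_1$, for instance a dilation in stereographic coordinates. Extend it constantly along rays from $q_1$. The result is a smooth nonzero $\bar q_1\perp y_1$. Since $\bar\mu(\cdot,1)=\bar q_1$ on $S_1$, a reference starting on this orbit with $\rho=1$ stays on it, while $x$ remains bounded. The conclusion of (iii) fails. \hfill$\diamond$
\end{example}

\begin{example}[Omitting (C2)]
Keep only the first obstacle of Example~\ref{ex:two}, and add a scalar state $v$ with $\dot v=u_3$, so that $x=(z,v)$ and $G_x(z_e)=\{z_e\}\times\R$. Keep $V$, $d$ and the first two inputs. The motion of $(z,\zeta,\rho)$ does not depend on $v$. Starting from $z=\zeta=(-2,0)$ and $\rho=0$, it satisfies $\dot\zeta_1=g>0$ on some interval $[0,T]$. Set $\beta:=\zeta_1(T)$ and $\varphi(s):=\max\{0,1-|s-1|\}$, and choose the locally Lipschitz feedback
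\[
u_3:=\ell\big(d(z_e)-\|z-z_e\|^2\big)\,v^2\,\varphi\big(v(\beta-z_{e,1})\big).
\]
Conditions~\eqref{eq:V1} and~\eqref{eq:V2} still hold. For each constant $z_e$, the input $u_3$ vanishes when $|v|$ is large, so all solutions are bounded and [LB, As.~3] is satisfied. In closed loop, however, $v(t)=1/(\beta-\zeta_1(t))$ solves $\dot v=u_3$ and escapes at time $T$. Thus (i) fails. \hfill$\diamond$
\end{example}

\section{Conclusions and outlook}\label{sec:conclusions}

After corrections (C1)--(C3), the convergence theorem of Lanza and Braun follows from the finite length of the reference path. The geometry of the obstacles enters the convergence proof through Lemma~\ref{lem:nominal} and Theorem~\ref{thm:length}, and the plant enters through one scalar inequality. The second part uses nothing about spheres, so an estimate like~\eqref{eq:length} is the natural goal for other obstacle shapes. Moving obstacles would make the function~\eqref{eq:U} depend on time and are not covered here.

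\end{document}
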